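# A short proof of the limit theorem for eigenvalues and eigenvectors of a Wishart matrix with infinitely dispersed population eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract**

Takemura and Sheena found the joint limiting distribution of the normalized eigenvalues and eigenvectors of a nonsingular Wishart matrix, when the dimension and the degrees of freedom are fixed and all ratios of successive population eigenvalues tend to zero. The limit consists of independent chi-squared and standard normal variables. We give a short elementary proof of this theorem, with no restriction on the relative rates of the ratios. The normalized eigenvector matrix is a factor of the whitened Wishart matrix, and its entries above the diagonal tend to zero. It must therefore converge to the Cholesky factor, whose entries have Bartlett's distribution. As an application we recover their necessary condition for minimaxity of covariance estimators whose eigenvalues and eigenvectors follow those of the sample in the limit.

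**Keywords and phrases**

asymptotic distribution, Bartlett decomposition, Cholesky factor, covariance matrix, graded matrix, tail minimaxity.

## 1 Introduction

Let $W$ have the Wishart distribution $W_p(n,\Sigma)$, where $p\ge2$ and $n>p-1$ are fixed and $\Sigma$ is positive definite. Write

$$W=GLG',\qquad \Sigma=\Gamma\Lambda\Gamma', \tag{1}$$

with $G,\Gamma$ orthogonal, $L=\mathrm{diag}(l_1,\dots,l_p)$ and $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_p)$, both sets of eigenvalues being in decreasing order. Our subject is the behavior of $G$ and $L$ under *infinite dispersion*, which means

$$\rho=\max_{1\le i<p}\lambda_{i+1}/\lambda_i\to0 .$$

The joint limiting distribution is the main result (Theorem 2) of Takemura and Sheena (2005). Their proof first establishes tightness of $l_i/\lambda_i$ and consistency of $G$. It then expresses the joint density of $(G,L)$ in local coordinates on the orthogonal group, rescales these coordinates, and applies dominated convergence. Sheena and Takemura (2007) obtained an asymptotic expansion. Sheena and Takemura (2008) extended the theorem to block-wise dispersion, again through local coordinates, now with a partition of unity.

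A closely related deterministic problem is studied in numerical analysis under the name of *graded matrices*; see Stewart (1984), Stewart and Zhang (1991) and especially Stewart (2001). These papers approximate the eigenvalues or eigenvectors of a diagonally scaled matrix in terms of the unscaled one. Recently Haas et al. (2026, Theorems 6.1 and D.1) described the limit for a scaled symmetric matrix through its Cholesky decomposition. Theorem 1 below is a statement of this kind, and we do not claim the phenomenon as new. We use none of these results.

Our contribution is a short argument that treats all eigenvalues and eigenvectors at once. One inequality shows that the normalized eigenvector matrix becomes triangular. Uniqueness of the Cholesky factor then identifies its limit. Finally, the eigenvalues are read off by dividing the diagonal of this matrix by the diagonal of its inverse. The proof needs no density of $(G,L)$, no measure or coordinates on the orthogonal group, no perturbation theorem and no induction on $p$. Consistency of $G$ comes out as a consequence.

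The plan of proving a limit for nonrandom matrices and transferring it to distributions is that of Anderson (1963) in the large sample case. The normalization and the whitened matrix that we use both appear in Takemura and Sheena (2005). The distribution of the Cholesky factor is due to Bartlett (1933), and we include its usual derivation.

Section 2 states the limit theorem, and Section 3 applies it to tail minimaxity. The proofs are collected in Section 4. The Appendix, which is not needed for the limit theorem, strengthens it to convergence in total variation.

## 2 Limits of the eigenvalues and eigenvectors

We begin with a lemma and a theorem on nonrandom matrices. The result of Takemura and Sheena then follows as Theorem 2.

Put $\widetilde G=(\tilde g_{ij})=\Gamma'G$, and choose the signs of the columns of $G$ so that $\tilde g_{ii}\ge0$. For a Wishart matrix this determines $G$ with probability one. The normalized variables are

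$$f_i=l_i/\lambda_i\quad(1\le i\le p),\qquad q_{ij}=\tilde g_{ij}\,(l_j/\lambda_i)^{1/2}\quad(1\le j<i\le p).$$

Define

$$S=\Lambda^{-1/2}\Gamma'W\Gamma\Lambda^{-1/2},\qquad A=(a_{ij})=\Lambda^{-1/2}\widetilde GL^{1/2}.$$

Then $A^{-1}=L^{-1/2}\widetilde G'\Lambda^{1/2}$, and (1) gives

$$AA'=S,\qquad a_{ij}=\tilde g_{ij}\,(l_j/\lambda_i)^{1/2},\qquad (A^{-1})_{ii}=\tilde g_{ii}f_i^{-1/2}. \tag{2}$$

In particular the $q_{ij}$ are the entries of $A$ below the diagonal.

**Lemma 1** *For any positive definite $W$ and $\Sigma$, we have $f_j\le\operatorname{tr}S$ for $1\le j\le p$.*

This is a weak form of an inequality of Ostrowski (1959). We prove it directly.

Recall that a positive definite matrix can be written in exactly one way as $TT'$, where $T=(t_{ij})$ is lower triangular with positive diagonal. The matrix $T$ is its *Cholesky factor*.

**Theorem 1** *Consider a sequence of nonrandom positive definite pairs $(W,\Sigma)$ along which $\rho\to0$ and $S$ converges to a positive definite matrix with Cholesky factor $T$. Then*

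$$A\to T,\qquad f_i\to t_{ii}^2\quad(1\le i\le p),\qquad \widetilde G\to I_p .$$

**Theorem 2 (Takemura and Sheena)** *Let $W\sim W_p(n,\Sigma)$, with $p$ and $n>p-1$ fixed. As $\rho\to0$, the variables $f_i$ and $q_{ij}$ converge jointly in distribution to mutually independent variables, with*

$$f_i\xrightarrow{d}\chi^2_{n-i+1}\quad(1\le i\le p),\qquad q_{ij}\xrightarrow{d}N(0,1)\quad(1\le j<i\le p).$$

The convergence holds along every sequence of covariance matrices with $\rho\to0$. Thus $\Gamma$, the overall scale and the rates of the individual ratios $\lambda_{i+1}/\lambda_i$ are arbitrary.

## 3 Application to tail minimaxity

Takemura and Sheena (2005) showed that, under regularity conditions, a minimax estimator of $\Sigma$ must in the limit multiply the sample eigenvalues by the weights of the best triangularly equivariant estimator. Theorem 1 explains why these weights occur.

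Stein's loss and the quadratic loss both have the form $\varphi(\Lambda^{-1/2}\Gamma'\widehat\Sigma\Gamma\Lambda^{-1/2})$, where respectively

$$\varphi(X)=\operatorname{tr}X-\log|X|-p,\qquad \varphi(X)=\operatorname{tr}(X-I_p)^2 .$$

Each $\varphi$ is nonnegative, continuous and strictly convex on the positive definite matrices. Let $K$ be the Cholesky factor of $W$. For $\delta\in(0,\infty)^p$, the triangularly equivariant estimator $K\,\mathrm{diag}(\delta)K'$ has the constant risk

$$R(\delta)=E\big[\varphi(T\,\mathrm{diag}(\delta)\,T')\big],$$

where $T$ is the Cholesky factor of a $W_p(n,I_p)$ matrix. This is because $K$ is distributed as $CT$, where $C$ is the Cholesky factor of $\Sigma$.

For a general positive definite estimator, write $\widehat\Sigma=HDH'$ with $H$ orthogonal and $D=\mathrm{diag}(d_1,\dots,d_p)$. Choose the signs so that $\widetilde H=(\tilde h_{ij})=\Gamma'H$ has nonnegative diagonal.

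**Theorem 3** *Take either loss. Suppose that, for some $c\in(0,\infty)^p$ and along some sequence of covariance matrices with $\rho\to0$,*

$$d_i/l_i\xrightarrow{p}c_i\quad(1\le i\le p),\qquad \tilde h_{ij}/\tilde g_{ij}\xrightarrow{p}1\quad(1\le j<i\le p). \tag{3}$$

*If $\widehat\Sigma$ is minimax, then $c$ is the unique minimizer of $R$.*

For Stein's loss the minimizer is $\delta_i=1/(n+p+1-2i)$ (James and Stein (1961)). For the quadratic loss it was found by Olkin and Selliah (1977). The second condition in (3) is automatic for orthogonally equivariant estimators, for which $H=G$. The Appendix shows that Assumptions 1 and 5 of Takemura and Sheena (2005) imply (3), so that Theorem 3 contains their Theorem 4.

## 4 Proofs

The first three proofs together form the complete proof of the limit theorem.

**Proof of Lemma 1**

The squared entries in the first $j$ columns of $\widetilde G$ add up to $j$, and the first $j-1$ rows contribute at most $j-1$ of this total. Hence $\sum_{i\ge j,\,k\le j}\tilde g_{ik}^2\ge1$. For these indices $l_k/\lambda_i\ge l_j/\lambda_j=f_j$. By (2),

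$$\operatorname{tr}S=\sum_{i,k}\tilde g_{ik}^2\,\frac{l_k}{\lambda_i}\ \ge\ f_j\sum_{i\ge j,\,k\le j}\tilde g_{ik}^2\ \ge\ f_j .\qquad∎$$

**Proof of Theorem 1**

The matrices $A$ are bounded, since $\sum_{i,j}a_{ij}^2=\operatorname{tr}S$. For $i<j$, Lemma 1 and $|\tilde g_{ij}|\le1$ give

$$a_{ij}^2\le\frac{l_j}{\lambda_i}=f_j\,\frac{\lambda_j}{\lambda_i}\le\rho\operatorname{tr}S\to0. \tag{4}$$

Thus every limit point $\bar A$ is lower triangular with nonnegative diagonal, and $\bar A\bar A'=TT'$. Since $TT'$ is nonsingular, the diagonal of $\bar A$ is positive. Uniqueness of the Cholesky factor gives $\bar A=T$.

Hence $A\to T$, and so $A^{-1}\to T^{-1}$. By (2), the diagonal entries of these two limits are

$$\tilde g_{ii}f_i^{1/2}\to t_{ii},\qquad \tilde g_{ii}f_i^{-1/2}\to 1/t_{ii}.$$

Their quotient gives $f_i\to t_{ii}^2$. Their product gives $\tilde g_{ii}\to1$, so that $\widetilde G\to I_p$. ∎

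**Proof of Theorem 2**

Let $\Sigma_m=\Gamma_m\Lambda_m\Gamma_m'$ be any sequence with $\rho\to0$. Take a single matrix $S\sim W_p(n,I_p)$, with Cholesky factor $T$, and put

$$W_m=\Gamma_m\Lambda_m^{1/2}S\Lambda_m^{1/2}\Gamma_m'\sim W_p(n,\Sigma_m). \tag{5}$$

For every realization of $S$, Theorem 1 applies to $(W_m,\Sigma_m)$ and gives $f_i\to t_{ii}^2$ and $q_{ij}\to t_{ij}$. These limits therefore hold jointly in distribution.

It remains to recall Bartlett's distribution of $T$. The density of $S$ is proportional to $|S|^{(n-p-1)/2}e^{-\operatorname{tr}S/2}$. In lexicographic order, the substitution $s_{ij}=\sum_{k\le j}t_{ik}t_{jk}$ $(j\le i)$ has a triangular Jacobian matrix, with determinant $2^p\prod_i t_{ii}^{p-i+1}$. So the density of $T$ is proportional to

$$\prod_{i}t_{ii}^{\,n-i}e^{-t_{ii}^2/2}\ \prod_{j<i}e^{-t_{ij}^2/2}.$$

Thus the entries of $T$ are independent, with $t_{ii}^2\sim\chi^2_{n-i+1}$ and $t_{ij}\sim N(0,1)$ for $j<i$. ∎

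**Proof of Theorem 3**

Realize the Wishart matrices as in (5), and put $B=(b_{ij})=\Lambda^{-1/2}\widetilde HL^{1/2}$. By (3) and Theorem 1, the entries of $\widetilde H$ below the diagonal tend to zero in probability. The only upper triangular orthogonal matrix with nonnegative diagonal is $I_p$, so compactness gives $\widetilde H\xrightarrow{p}I_p$. Using (3), (4) and Theorem 1, we obtain

$$b_{ij}=\frac{\tilde h_{ij}}{\tilde g_{ij}}\,a_{ij}\xrightarrow{p}t_{ij}\ \ (i>j),\qquad b_{ii}=\tilde h_{ii}f_i^{1/2}\xrightarrow{p}t_{ii},\qquad b_{ij}^2\le\frac{l_j}{\lambda_i}\to0\ \ (i<j).$$

The loss of $\widehat\Sigma$ equals $\varphi(BDL^{-1}B')$, which therefore converges in probability to $\varphi(T\,\mathrm{diag}(c)\,T')$. By Fatou's lemma, the supremum of the risk of $\widehat\Sigma$ is at least $R(c)$. By minimaxity, this supremum is at most $R(\delta)$ for every $\delta$. Hence $c$ minimizes $R$.

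Finally, $R$ is finite, $\varphi$ is strictly convex, and $\delta\mapsto T\,\mathrm{diag}(\delta)\,T'$ is linear and injective. So $R$ is strictly convex and its minimizer is unique. ∎

## Appendix: Convergence in total variation

Lemma 2 and Assumption 5 of Takemura and Sheena (2005) involve functions of $(f,q)$ that converge only almost everywhere. To cover them, we show that *the convergence in Theorem 2 holds in total variation*.

In the setting of (5), write $(f,q)=\Phi_m(S)$, and let $\Phi(S)=\big((t_{ii}^2)_i,(t_{ij})_{j<i}\big)$. The map $\Phi$ is a diffeomorphism from the positive definite cone onto $(0,\infty)^p\times\mathbb R^{p(p-1)/2}$. Since Theorem 1 allows $S$ to vary, its limits are uniform on compact subsets of the cone. On such a subset, for large $m$, the $l_i$ are distinct and $\tilde g_{ii}>0$, so $\Phi_m$ is smooth.

Put $\Omega=(\omega_{ij})=A^{-1}dA$ and $Z=(z_{ij})=A^{-1}(dS)(A^{-1})'$. Differentiating $AA'=S$ and $A'\Lambda A=L$ gives $\Omega+\Omega'=Z$ and $\Omega'L+L\Omega=dL$. Hence

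$$df_i=f_iz_{ii},\qquad \omega_{ii}=\frac{z_{ii}}2,\qquad \omega_{ij}=\frac{l_j}{l_j-l_i}\,z_{ij}\quad(i\ne j).$$

The last coefficient tends to $1$ for $i>j$ and to $0$ for $i<j$, uniformly on compact sets. So the derivatives $D\Phi_m$ converge uniformly on compact sets, necessarily to $D\Phi$.

Fix $y=\Phi(S_0)$ and let $J=D\Phi(S_0)$. On each sufficiently small closed ball around $S_0$, the map $S\mapsto S-J^{-1}(\Phi_m(S)-y)$ is, for large $m$, a contraction of the ball into itself. Its fixed points $S_m$ satisfy $\Phi_m(S_m)=y$ and $S_m\to S_0$.

Let $w$ and $v$ be the densities of $S$ and $\Phi(S)$. Let $U_m$ be the open set on which $\Phi_m$ is a local diffeomorphism. By change of variables, the measure $P(S\in U_m,\ \Phi_m(S)\in\cdot\,)$ has density

$$v_m(y)=\sum_{S\in U_m,\ \Phi_m(S)=y}\frac{w(S)}{|\det D\Phi_m(S)|}.$$

Keeping only the term $S_m$ gives $\liminf_m v_m(y)\ge w(S_0)/|\det J|=v(y)$. For every Borel set $F$,

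$$P(\Phi(S)\in F)-P(\Phi_m(S)\in F)\le\int(v-v_m)^+ ,$$

and the right side tends to zero by dominated convergence. Applying this also to the complement of $F$ proves convergence in total variation.

It follows that $x_m(\Phi_m(S))\xrightarrow{d}x(\Phi(S))$ whenever measurable functions $x_m$ converge almost everywhere to $x$. The same limit holds for variables that agree with $x_m(\Phi_m(S))$ when $\widetilde G$ lies in a fixed neighborhood of $I_p$, since the probability of that event tends to one. If these variables are bounded in absolute value by $b\,e^{a\operatorname{tr}S}$ with $a<1/2$, their expectations converge too, because $\operatorname{tr}S\sim\chi^2_{np}$ makes this bound integrable. This is Lemma 2 of Takemura and Sheena (2005).

Now fix $\Gamma$. Their Assumption 5 says that $\tilde h_{ij}/\tilde g_{ij}$ $(j<i)$, expressed near $\widetilde G=I_p$ as a function of $(f,q)$ and $\Lambda$, tends to $1$ for almost every $(f,q)$. By the preceding paragraph, this gives the second condition in (3). Their Assumption 1 says that $d_i/l_i$ has a positive finite limit as $G\to\Gamma$ and $\max_k l_{k+1}/l_k\to0$. By Theorem 1, this gives the first.
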